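# Global Convergence of the Online EM Algorithm for a Mixture of Multiple Linear Regressions with Infinite-Variance Regressors

Claude

*Autonomous unpublished manuscript*

## Abstract

The online expectation maximization (EM) algorithm for mixed linear regression (MLR) with many sub-models is known to converge when the regressors have four moments and each estimate is confined to a small region around its target. This paper asks what the same recursion does when the regressors have no variance. We show that it then converges globally. In dimension at least two, if the regressors have tail index $\nu<2$ in every direction, the estimates converge almost surely to the true parameters from every initial value. This holds for any number of sub-models, any mixing weights and any signal-to-noise ratio, without independence or stationarity of the regressors. For every $\nu>2$ the statement is false. We also obtain a convergence rate, which for $\nu<1$ makes the algorithm asymptotically equivalent to least squares with observed labels. Finally, we show that the clustering performance approaches that of the rule with known parameters.

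## 1. Introduction

In mixed linear regression, each observation comes from one of $m$ unknown linear sub-models, and its label is hidden. For streaming data, a natural method is to run $m$ recursive least squares (LS) estimators and share each new observation among them according to its posterior label probabilities. This is the online EM algorithm (Neal & Hinton, 1998; Cappé & Moulines, 2009). Liu, Liu and Guo (2024) analyzed a projected version for arbitrary $m$ and dependent regressors. They obtained local convergence and left global convergence for future work.

**Related Works.** For two symmetric sub-models with Gaussian regressors, local convergence of batch EM was proved by Balakrishnan et al. (2017) and global convergence by Kwon et al. (2019). Globally convergent online algorithms for two sub-models were given by Liu et al. (2023) for stationary regressors, and by Liu et al. (2025) for unbalanced symmetric mixtures under weak excitation.

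For general $m$, the results of Kwon and Caramanis (2020) and Liu et al. (2024) are local, as is the analysis of a related Kaczmarz scheme by Du et al. (2018). Global recovery is usually obtained with offline moment methods (Yi et al., 2016; Li & Liang, 2018).

In neighboring models, EM can be trapped by spurious optima (Jin et al., 2016). Recent global results concern population iterations for univariate Gaussian mixtures with free weights (Balanov & Bendory, 2026) and for overparameterized mixtures of experts with separated gates (Candocia et al., 2026).

Two effects of heavy tails are known in other settings. Infinite variance speeds up LS (Hannan & Kanter, 1977), and heavy-tailed noise lets gradient dynamics leave a basin through a few large jumps (Imkeller & Pavlyukevich, 2006; Wang et al., 2022). We borrow the large-jump viewpoint. We also borrow the classical idea of proving reachability through a deterministic control model (Meyn & Tweedie, 2009, Chapter 7).

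**Limitations of Existing Work.** The online EM theory for general $m$ requires one small region around each true parameter, so much of the learning must be done before the algorithm starts. It also imposes moment conditions under which the influence of a single observation vanishes. The recursion then follows an ordinary differential equation (ODE) and inherits its traps. It is natural to ask whether these two restrictions are related.

**Challenges and Contributions.** With infinite variance, observations that outweigh the whole past keep arriving. Such an observation can move a wrong estimate a long way, but it hardly moves a correct one. There is no ODE to analyze, and two obstacles arise. A component that has received little data has an uncontrolled position, and several components may merge and move together. We overcome both by an extremal argument on a space of rescaled states. The contributions are as follows.

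- For tail index $\nu<2$, we prove almost sure convergence from every initial value, for any $m$. The recursion is that of Liu et al. (2024), with their small regions replaced by large balls centered at the origin. We know of no published global result for this recursion with $m\ge3$.
- We show that the threshold $2$ cannot be raised.
- We bound the estimation error and the distance to LS with observed labels, and we deduce the asymptotic clustering performance.

Section 2 formulates the problem and Section 3 states the results. Section 4 gives the main argument, with details in Appendix A. Section 5 contains the example for $\nu>2$, and Section 6 concludes.

## 2. Problem Formulation

### 2.1. Basic Notations

We write $[m]=\{1,\dots,m\}$, $v^\tau$ for the transpose, $\|v\|$ for the Euclidean norm and $\|v\|_M^2=v^\tau Mv$. The indicator of an event is $\mathbb I\{\cdot\}$, and $\Pi_D$ is the Euclidean projection onto $D$. Three points are *collinear* if some line contains them, which includes the case where two coincide. The letters $c,C$ denote positive constants that may change between lines.

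### 2.2. Problem Statement

Let $d\ge2$ and $m\ge2$, and consider

$$y_{k+1}=\beta_{z_k}^{*\tau}\phi_k+w_{k+1},\qquad k\ge1,\tag{1}$$

with regressor $\phi_k\in\mathbb R^d$, hidden label $z_k\in[m]$ and noise $w_{k+1}$. Let $\{\mathcal F_k\}$ be a filtration such that $(\phi_t,z_t,w_{t+1})$ is $\mathcal F_k$-measurable for $t<k$. The aim is to learn the parameters online, up to relabeling, without an informative initial value.

### 2.3. Assumptions

**Assumption 2.1.** The vectors $\beta_1^*,\dots,\beta_m^*$ are distinct, and a number $r_1>\max_j\|\beta_j^*\|$ is known.

**Assumption 2.2.** Given $\mathcal F_k$ and $\phi_k$, the variables $z_k$ and $w_{k+1}$ are independent, $z_k=j$ with probability $\pi_j^*\ge\pi_{\min}>0$, and $w_{k+1}\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$.

**Assumption 2.3.** There are positive constants $\nu,c_0,c_1,c_2$ such that, for all $k$, the conditional law of $\phi_k$ given $\mathcal F_k$, restricted to $\{\|x\|\ge c_0\}$, has a density $g_k$ with

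$$c_1\|x\|^{-d-\nu}\le g_k(x)\le c_2\|x\|^{-d-\nu}.$$

*Remark* 2.4. Nothing is assumed inside the ball of radius $c_0$. For example, one may take $\phi_k=v_k+\chi_k\xi_k$. Here $v_k$ is any uniformly bounded feedback signal depending on the past, $\xi_k$ is a fresh multivariate Student vector with $\nu$ degrees of freedom, and $\chi_k$ is an independent Bernoulli variable with a fixed, arbitrarily small positive mean.

### 2.4. Online Projected-EM Algorithm

Choose any radii $r_1<r_2<\dots<r_m$, and put $D_i=\{\beta:\|\beta\|\le r_i\}$.

**Algorithm 1.** Start from any $\beta_{1,i}\in D_i$, $S_{1,i}>0$ and $\pi_{1,i}\in[\pi_{\min},1]$. For $k\ge1$ and $i\in[m]$, set $e_{k,i}=y_{k+1}-\beta_{k,i}^\tau\phi_k$ and

$$\begin{aligned}
\alpha_{k,i}&=\frac{\pi_{k,i}\exp(-e_{k,i}^2/2\sigma^2)}{\sum_l\pi_{k,l}\exp(-e_{k,l}^2/2\sigma^2)},\\
S_{k+1,i}&=S_{k,i}+\alpha_{k,i}\phi_k\phi_k^\tau,\\
\beta_{k+1,i}&=\Pi_{D_i}\big[\beta_{k,i}+\alpha_{k,i}S_{k+1,i}^{-1}\phi_ke_{k,i}\big],\\
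\pi_{k+1,i}&=\Pi_{[\pi_{\min},1]}\big[\pi_{k,i}+(\alpha_{k,i}-\pi_{k,i})/k\big].
\end{aligned}\tag{2}$$

*Remark* 2.5. This is recursion (7) of Liu et al. (2024), with $S_{k,i}=P_{k,i}^{-1}$. Here every $D_i$ contains all the true parameters. Some asymmetry is necessary for a theorem about all initial values, because two components with equal radii and equal initial values would agree forever. Arbitrarily small differences between the radii suffice.

## 3. Main Results

### 3.1. Convergence of Algorithm 1

**Theorem 3.1.** *Let Assumptions 2.1–2.3 hold with $0<\nu<2$. For every initial value, there is almost surely a random permutation $\psi$ of $[m]$ such that*

$$\lim_{k\to\infty}\beta_{k,i}=\beta^*_{\psi(i)},\qquad\lim_{k\to\infty}\pi_{k,i}=\pi^*_{\psi(i)},\qquad i\in[m].$$

*Remark* 3.2. The proof that $\beta_{k,i}$ converges uses Assumption 2.2 only through two bounds:

$$P(z_k=j\mid\mathcal F_k,\phi_k)\ge c,\qquad E[w_{k+1}^2\mid\mathcal F_k,\phi_k,z_k]\le C.$$

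That conclusion therefore also holds for regressor-dependent labels, for biased or non-Gaussian noise, and for any fixed $\sigma>0$ in (2).

Let $\beta^\circ_{k,j}$ be the LS estimate computed from the observations $t<k$ with $z_t=j$. It requires the hidden labels.

**Theorem 3.3.** *Under the conditions of Theorem 3.1, for every $\eta>0$ and $i\in[m]$,*

$$\|\beta_{k,i}-\beta^*_{\psi(i)}\|=O\big(k^{-\min\{1/\nu,\;2/\nu-1\}+\eta}\big),\qquad
\|\beta_{k,i}-\beta^\circ_{k,\psi(i)}\|=O\big(k^{1-2/\nu+\eta}\big),\quad a.s.$$

For $\nu<4/3$ the error is $o(k^{-1/2})$. For $\nu<1$ the distance to labeled LS is $o(k^{-1/\nu})$, which is negligible on the natural scale of the LS error.

**Theorem 3.4.** *Let $\nu>2$, $d\ge2$ and $p<1$. There are a model with $m=2$ and i.i.d. regressors satisfying Assumptions 2.1–2.3, and an initial value, for which the following holds with probability at least $p$: both estimates stay at distance greater than $1$ from both true parameters for all $k$.*

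### 3.2. Clustering Performance of Algorithm 1

Following Liu et al. (2024), define the assigned cluster and the within-cluster error by

$$\mathcal I_k=\arg\min_i|e_{k,i}|,\qquad J_n=\frac1n\sum_{k=1}^n\min_ie_{k,i}^2.$$

Let $\mathcal I_k^*$ and $J_n^*$ be the same quantities computed with the true parameters. Put

$$\Delta(x)=\min_{i\ne j}|x^\tau(\beta_i^*-\beta_j^*)|.$$

**Theorem 3.5.** *Under the conditions of Theorem 3.1, $J_n-J_n^*\to0$ almost surely. Moreover, for every $\varepsilon>0$,*

$$P\big(\psi(\mathcal I_k)\ne\mathcal I_k^*,\ \Delta(\phi_k)\ge\varepsilon\big)\to0.$$

## 4. Proof of Main Results

After rescaling the outputs and parameters, we take $\sigma=1$.

### 4.1. Proof of Theorem 3.1

We begin with elementary properties of (2). For all $i,l$,

$$\alpha_{k,i}\le\pi_{\min}^{-1}\exp\big(-(e_{k,i}^2-e_{k,l}^2)/2\big),\qquad
\alpha_{k,i}\ge\pi_{\min}/m\ \text{ if } |e_{k,i}| \text{ is minimal}.\tag{3}$$

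Let $\bar\beta_{k+1,i}$ be the update before projection. For every $b\in\mathbb R^d$, the usual LS relations hold:

$$S_{k+1,i}(\bar\beta_{k+1,i}-b)=S_{k,i}(\beta_{k,i}-b)+\alpha_{k,i}\phi_k(y_{k+1}-b^\tau\phi_k),\tag{4}$$

$$\|\bar\beta_{k+1,i}-b\|^2_{S_{k+1,i}}\le\|\beta_{k,i}-b\|^2_{S_{k,i}}+\alpha_{k,i}(y_{k+1}-b^\tau\phi_k)^2.\tag{5}$$

For (5), the right side is a nonnegative quadratic function of $b$ with Hessian $2S_{k+1,i}$ and minimizer $\bar\beta_{k+1,i}$.

Write $u_{k,i}=y_{k+1}-\beta_i^{*\tau}\phi_k$ and $\delta_{k,i}=|\phi_k^\tau(\beta^*_{z_k}-\beta_i^*)|$.

**Lemma 4.1.** *Suppose $\|\beta_{k,i}-\beta_i^*\|\le\varepsilon$ for all $i$. Then*

$$\alpha_{k,i}\le\pi_{\min}^{-1}e^{-\delta_{k,i}^2/4}\quad\text{whenever}\quad\delta_{k,i}\ge4(|w_{k+1}|+\varepsilon\|\phi_k\|),\tag{6}$$

*and, with $C$ depending only on $m$ and $\pi_{\min}$,*

$$\sum_i\alpha_{k,i}u_{k,i}^2\le C(1+w_{k+1}^2)+C\varepsilon^2\|\phi_k\|^2\,\mathbb I\{\Delta(\phi_k)\le8\varepsilon\|\phi_k\|\}.\tag{7}$$

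*Proof.* Put $h=|w_{k+1}|+\varepsilon\|\phi_k\|$. Then $|e_{k,z_k}|\le h$ and $|e_{k,i}|\ge\delta_{k,i}-h$, so (3) gives (6).

For (7), note that $|u_{k,i}|\le\delta_{k,i}+|w_{k+1}|$. The term $i=z_k$ is at most $w_{k+1}^2$, and the terms covered by (6) are bounded. For any other term, either $\delta_{k,i}\le8|w_{k+1}|$ or $\Delta(\phi_k)\le\delta_{k,i}\le8\varepsilon\|\phi_k\|$. □

Now assume $\nu<2$. Put $a_k=k^{1/\nu}$ and

$$X_k(\varepsilon)=\|\phi_k\|^2\,\mathbb I\{\|\phi_k\|\ge c_0,\ \Delta(\phi_k)\le8\varepsilon\|\phi_k\|\}.$$

For sums over any $N$ fixed times $k\ge n$ and every $u>0$,

$$P\Big(\sum(\|\phi_k\|^2+w_{k+1}^2)>u\,\Big|\,\mathcal F_n\Big)\le CNu^{-\nu/2},\qquad
P\Big(\sum X_k(\varepsilon)>u\,\Big|\,\mathcal F_n\Big)\le C\varepsilon Nu^{-\nu/2}.\tag{8}$$

For $N=1$ this follows from the assumptions, since the unit vectors with $\Delta(x)\le8\varepsilon$ have surface measure $O(\varepsilon)$. For general $N$, use $P(\sum Y_k>u)\le\sum E\min\{Y_k/u,1\}$ for $Y_k\ge0$ and integrate the tails. The integrals converge because $\nu/2<1$.

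Fix $\mu_0>0$ with $2/\nu-3\mu_0>1$. Let $\mathcal E$ be the event that $\max_i\|\beta_{k,i}-\beta^*_{\psi(i)}\|=O(k^{-\mu_0})$ for some permutation $\psi$. The next lemma says that correct configurations can capture the algorithm permanently.

**Lemma 4.2.** *For every $\lambda>0$ there are $\delta>0$ and $n_0$ with the following property. If $n\ge n_0$ and, for some permutation $\psi$,*

$$S_{n,i}\ge\lambda a_n^2I\ \text{ for all }i,\qquad\sum_i\|\beta_{n,i}-\beta^*_{\psi(i)}\|^2_{S_{n,i}}\le\delta a_n^2,$$

*then $P(\mathcal E\mid\mathcal F_n)\ge1/2$.*

A *state* is a tuple $s=(b_i,M_i)_{i\in[m]}$, with position $b_i\in D_i$ and symmetric matrix $M_i\ge0$. The state of the algorithm is $s_k=(\beta_{k,i},S_{k,i}/a_k^2)_i$. Component $i$ is *firm* in $s$ if $M_i>0$, and *loose* otherwise. A *hit* is a pair $(x,j)$ with $x\in\mathbb R^d\setminus\{0\}$ and $j\in[m]$. It represents a large observation with label $j$.

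**Definition 4.3.** A state $s$ is *good* if there are a neighborhood $U$ of $s$ and a number $p>0$ such that, for all large $n$, $P(\mathcal E\mid\mathcal F_n)\ge p$ almost surely on $\{s_n\in U\}$. Otherwise it is *bad*.

By a finite covering, a compact set of good states has a neighborhood on which one $p>0$ works for all large $n$.

**Lemma 4.4.** *Let $s$ be a state, $K$ a compact set of good states, and $H$ a finite set of hits. Suppose that for every neighborhood $U$ of $K$ there is $\delta>0$ with the following property for all large $k$. Whenever $s_k$ is within $\delta$ of $s$, disregarding the positions of the components loose in $s$, there is an $\mathcal F_k$-measurable choice of $(x,j)\in H$ such that*

$$\|\phi_k/a_k-x\|\le\delta,\qquad z_k=j,\qquad|w_{k+1}|\le2\tag{9}$$

*imply $s_{k+1}\in U$. Then $s$ is good.*

The central step is the following proposition.

**Proposition 4.5.** *Every state is good.*

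The proof selects an extremal bad state. Short hits show that its firm components are in general position, apart from exact copies of one another. Copies can be separated by sending them outside all the balls. A loose component can be forced to gain rank. Once neither obstacle remains, $md$ hits bring the components to the true parameters. Lemmas 4.2 and 4.4 and Proposition 4.5 are proved in Appendix A.1.

***Proof of Theorem 3.1.*** The set $K_B$ of states with $\max_i\|M_i\|\le B$ is compact. By (8), $P(s_n\notin K_B)\le CB^{-\nu/2}$ for large $n$. Hence

$$P(s_n\in K_B\text{ infinitely often})\ge1-CB^{-\nu/2}.$$

On this event, Proposition 4.5 shows that $P(\mathcal E\mid\mathcal F_n)$ does not tend to zero. By Lévy's zero-one law, it tends almost surely to the indicator of $\mathcal E$. Letting $B\to\infty$ gives $P(\mathcal E)=1$. The weights then converge by Lemma A.1. □

### 4.2. Proof of Theorems 3.3–3.5

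Theorem 3.3 follows from a bootstrap: a smaller error makes fewer large observations ambiguous, which in turn reduces the error. The details are in Appendix A.2. Theorem 3.5 is deduced in Appendix A.3, and Theorem 3.4 is proved next.

## 5. An Example with Finite Variance

Let $\sigma=1$, $\pi^*_1=\pi_2^*=1/2$, $\pi_{\min}=1/4$ and $r_1=\sqrt d+1$. Put

$$\beta_1^*=-\beta_2^*=(1,1,\dots,1)^\tau,\qquad b_1=-b_2=(-1,1,\dots,1)^\tau.$$

Each $b_i$ is at distance at least $2$ from both true parameters. Let $\xi_k$ be i.i.d. Student vectors with $\nu$ degrees of freedom. Independently at each time, let $\phi_k=\xi_k$ with probability $1/2$. Otherwise let $\phi_k$ be $L$ times a uniformly chosen coordinate vector. Assumptions 2.1–2.3 hold, so for $\nu<2$ the algorithm converges globally for every $L$.

***Proof of Theorem 3.4.*** Let $\nu>2$. When $\phi_k$ is on a coordinate axis, we have $y_{k+1}=b_{z_k'}^\tau\phi_k+w_{k+1}$ for a uniform label $z_k'$. This is the familiar non-identifiability of designs supported on few hyperplanes (Hennig, 2000).

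Suppose $\|\beta_{k,i}-b_i\|\le1/8$ for both $i$. For axis observations, apply Lemma 4.1 with $b_i,z_k'$ in place of $\beta_i^*,z_k$. The indicator in (7) vanishes, since the gap is $2L$. Bounding the Student observations directly, we get in both cases

$$\sum_i\alpha_{k,i}(y_{k+1}-b_i^\tau\phi_k)^2\le Y_k:=C(1+w_{k+1}^2+\|\xi_k\|^2),$$

where $C$ does not depend on $L$. Also, for large $L$, (6) gives $\alpha_{k,z_k'}\ge1/2$ at axis observations with $|w_{k+1}|\le2$.

Let $N_{k,i,l}$ count the times $t<k$ with $\phi_t$ on axis $l$, $z_t'=i$ and $|w_{t+1}|\le2$. Each time is counted with probability greater than $1/(8d)$, and $EY_k<\infty$. By the strong law there is $A$, independent of $L$, such that with probability at least $p$,

$$\sum_{t<k}Y_t\le Ak\quad\text{and}\quad N_{k,i,l}\ge\frac{k}{8d}-A\qquad\text{for all }k,i,l.$$

Start from $\beta_{1,i}=b_i$ and $S_{1,i}=AL^2I$, and work on this event. If the bound $1/8$ holds up to time $k$ and no $\beta$-projection has acted, then $S_{k+1,i}\ge L^2(k+1)I/(16d)$. By (5),

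$$\|\bar\beta_{k+1,i}-b_i\|^2\le16dA/L^2\le1/64$$

for large $L$. So the projection is again inactive, and the bound holds for all $k$ by induction. □

## 6. Conclusion

Under Assumption 2.3, online EM for MLR converges from every initial value when $\nu<2$ and can be trapped when $\nu>2$. The result is asymptotic. Our compactness argument gives no useful bound on the time to capture, which may be very long. The case $\nu=2$, the exact rate for $1<\nu<2$, and linear autoregressive regressors with heavy-tailed innovations, which fall outside Assumption 2.3, remain to be studied.

# A. Proof of Main Results

## A.1. Proof of Theorem 3.1

***Proof of Lemma 4.2.*** Relabel the true parameters so that $\psi$ is the identity. We may decrease $\lambda$. For $q\ge0$ define

$$B_q=[2^qn,2^{q+1}n),\qquad\varepsilon_q=\varepsilon2^{-\mu_0q},\qquad\Lambda_q=\lambda a_n^22^{(2/\nu-\mu_0)q},\qquad T_q=\varepsilon_q^2\Lambda_q.$$

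Then $T_{q+1}\ge2T_q$. For $\varepsilon\le1$, the right side of (7) with $\varepsilon_q$ in place of $\varepsilon$ is at most $C_*(1+w_{k+1}^2+\varepsilon_q^2X_k(\varepsilon_q))$ for a fixed $C_*$. Put $\theta=1/(8C_*)$.

Choose disjoint open cones $\mathcal C_1,\dots,\mathcal C_d$ around a generic orthonormal basis. Take them so narrow that $\Delta(x)\ge\kappa\|x\|$ on each, for some $\kappa>0$, and that $\sum_lx_lx_l^\tau\ge I/2$ for all unit vectors $x_l\in\mathcal C_l$. Consider three requirements on the block $B_q$.

1. For each $i$ and $l$, some $k\in B_q$ has $z_k=i$, $|w_{k+1}|\le2$, $\phi_k\in\mathcal C_l$ and $\|\phi_k\|^2\ge4\Lambda_{q+1}$.
2. $\sum_{k\in B_q}X_k(\varepsilon_q)\le\theta\Lambda_q$.
3. $\sum_{k\in B_q}(1+w_{k+1}^2)\le\theta T_q$.

For large $n$, each time in $B_q$ meets the first requirement for given $i,l$ with conditional probability at least $c\Lambda_{q+1}^{-\nu/2}$. Using also (8) and Markov's inequality, the three failure probabilities given $\mathcal F_n$ are at most

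$$md\exp\big(-c\lambda^{-\nu/2}2^{q\mu_0\nu/2}\big),\qquad
C\varepsilon(\theta\lambda)^{-\nu/2}2^{-q\mu_0(1-\nu/2)},\qquad
\frac{Cn^{1-2/\nu}}{\theta\varepsilon^2\lambda}2^{-q(2/\nu-3\mu_0-1)}.$$

Choose first $\lambda$ small, then $\varepsilon$ small, and then $n_0$ large, so that each bound sums over $q$ to at most $1/6$. Also require $8\varepsilon\le\kappa$ and $\varepsilon<r_1-\max_j\|\beta_j^*\|$. Set $\delta=\varepsilon^2\lambda/2$. With conditional probability at least $1/2$ all requirements hold, and we work on this event.

Let $V_k=\sum_i\|\beta_{k,i}-\beta_i^*\|^2_{S_{k,i}}$. We claim that for $k\in B_q$,

$$S_{k,i}\ge\Lambda_qI\ \text{ for all } i,\qquad V_k\le T_q,$$

and that no $\beta$-projection has acted since time $n$. These bounds give $\|\beta_{k,i}-\beta_i^*\|\le\varepsilon_q$, so the claim implies $\mathcal E$.

The claim holds at $k=n$. Suppose it holds up to $k\in B_q$. Summing (5) and using (7),

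$$\sum_i\|\bar\beta_{k+1,i}-\beta_i^*\|^2_{S_{k+1,i}}\le\frac{T_0}{2}+2C_*\theta\sum_{q'\le q}T_{q'}\le T_q.$$

Thus $\bar\beta_{k+1,i}$ is within $\varepsilon$ of $\beta_i^*$, the projection is inactive, and $V_{k+1}\le T_q$.

It remains to check the matrix bound when $k+1$ begins $B_{q+1}$. For large $n_0$, (6) shows that the observations in the first requirement gave weight at least $1/2$ to their own component. Hence $S_{k+1,i}\ge\Lambda_{q+1}I$. □

***Proof of Lemma 4.4.*** Take a neighborhood $U$ of $K$ on which one constant $p>0$ works in Definition 4.3. Take the corresponding $\delta$, smaller than $\|x\|/2$ for every hit in $H$. Suppose $s_n$ is within $\delta'$ of $s$, where $\delta'<\delta^2$ will be small. Define

$$A_k=\Big\{\sum_{n\le t<k}(\|\phi_t\|^2+w_{t+1}^2)\le\delta'a_n^2\Big\}.$$

By (8), there is $h\in(0,\delta')$ such that $P(A_k\mid\mathcal F_n)\ge1/2$ for $n\le k\le(1+h)n$.

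On $A_k$ we have $\|S_{k,i}-S_{n,i}\|\le\delta'a_n^2$. The estimates are bounded and projections are nonexpansive, so for $i$ firm in $s$,

$$\|\beta_{k,i}-\beta_{n,i}\|\le C\|S_{n,i}^{-1}\|\sum_{n\le t<k}(\|\phi_t\|^2+w_{t+1}^2)\le C\delta'.$$

Here the last constant depends on $s$. For small $\delta'$, the state $s_k$ is therefore as close to $s$ as the hypothesis requires.

Let $G_k$ be the event (9) for the chosen hit. Assumptions 2.2 and 2.3 give $P(G_k\mid\mathcal F_k)\ge c/k$ on $A_k$. The events $A_k\cap G_k$ are disjoint, because $\|\phi_k\|^2>\delta'a_n^2$ on $G_k$. Each implies $s_{k+1}\in U$. Hence, for all large $n$,

$$P(\mathcal E\mid\mathcal F_n)\ge p\sum_{n\le k\le(1+h)n}\frac{c}{2k}\ge\frac{pc}{2}\log(1+h).\qquad\square$$

***Proof of Proposition 4.5.*** Suppose bad states exist. Let $\mathcal B$ be the set of bad states with the largest total rank $\sum_i\operatorname{rank}M_i$. Every state of greater total rank is good.

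**Step 1: The effect of one hit.** Let $s\in\mathcal B$. Call a hit $(x,j)$ *admissible* if $x\notin\operatorname{range}M_i$ for every loose $i$. The admissible vectors $x$ form a dense open set.

The *residual* of a firm component is $\rho_i=x^\tau(\beta_j^*-b_i)$. The *winners* are the firm components that minimize $|\rho_i|$. An *outcome* is obtained by choosing a probability vector $\gamma$ supported on the winners and setting

$$M_i'=M_i+\gamma_ixx^\tau\ \text{ for all }i,\qquad
b_i'=\Pi_{D_i}\Big[b_i+\frac{\gamma_i\rho_iM_i^{-1}x}{1+\gamma_ix^\tau M_i^{-1}x}\Big]\ \text{ for firm }i.\tag{10}$$

The loose components are given arbitrary positions. We claim that *every admissible hit has an outcome in $\mathcal B$*.

Let $K$ be the compact set of states defined in the same way, but with $\gamma$ supported on the winners and the loose components. Under (9) with $\delta$ small, (3) shows that every other firm component receives weight at most $Ce^{-ca_k^2}$. By continuity of (10), the distance from $s_{k+1}$ to $K$ tends uniformly to zero as $\delta\to0$ and $k\to\infty$.

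Since $s$ is bad, Lemma 4.4 implies that $K$ contains a bad state. If $\gamma_i>0$ for a loose $i$, admissibility raises the total rank. The bad state is therefore an outcome, which proves the claim. In particular, $s$ has a firm component. Note also that outcomes leave the loose matrices unchanged.

**Step 2: An extremal state is in general position.** Two firm components are *twins* if they have the same position and proportional matrices. This partitions the firm components into *classes*. Let $\mathcal B'$ consist of the states in $\mathcal B$ with the largest number of classes.

A *coincidence* is a true statement of one of the following forms, where $i\ne l$ are firm and $j\ne j'$:

- (a) $b_i,\beta_j^*,\beta_{j'}^*$ are collinear;
- (b) $\|b_i\|\in\{r_1,\dots,r_m\}$;
- (c) $b_i,b_l,\beta_j^*$ are collinear.

Choose $s^\circ\in\mathcal B'$ with the fewest coincidences. We claim that *(a) and (b) never hold in $s^\circ$, and (c) holds only for twins*.

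If $\|x\|$ is small, no outcome creates a new coincidence or a new pair of twins. By Step 1 and extremality, every short admissible hit therefore has an outcome that preserves all coincidences of $s^\circ$. In the rest of this step we use such an outcome.

Some $\beta_j^*$ is not the position of a firm component. Otherwise all $m$ components would be firm and located at distinct true parameters, and $s^\circ$ would be good by Lemma 4.2. Fix any such $j$ and any firm $i$. Put $v=b_i-\beta_j^*$, and let $\ell$ be the line through $\beta_j^*$ and $b_i$.

For generic $x_0\perp v$, all firm components off $\ell$ have nonzero residual. Thus, for directions $x$ near $x_0$, all winners lie on $\ell$. Choose such an admissible direction with $x^\tau v\ne0$.

Before projection, each $l$ with $\gamma_l>0$ moves by a nonzero multiple of $M_l^{-1}x$. For a generic direction and small $\|x\|$, it therefore leaves every line in any prescribed finite family of lines through $b_l$. This remains true if the projection acts. In that case $b_l\in\partial D_l$, and generically $M_l^{-1}x$ is not parallel to $b_l$. So $b_l'$ is a different, nearby point of the sphere, and a line meets a sphere in at most two points.

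If $\gamma_i=0$, another component leaves $\ell$ while $i$ stays, which destroys a coincidence of type (c). Hence $\gamma_i>0$. Since $i$ then leaves all the prescribed lines, (a) cannot hold for $i$.

Suppose (b) holds for $i$. We can choose the direction above so that

$$(x^\tau v)(x^\tau M_i^{-1}b_i)>0.$$

If $M_i^{-1}b_i$ is not parallel to $v$, take $x_0^\tau M_i^{-1}b_i\ne0$ and tilt $x_0$ to the appropriate side. If $M_i^{-1}b_i=tv$, then $t>0$, because $b_i^\tau M_i^{-1}b_i>0$ and $\|b_i\|>\|\beta_j^*\|$ gives $b_i^\tau v>0$. By (10), a short hit in this direction strictly decreases $\|b_i\|$ and destroys (b). So (b) cannot hold.

Since (a) never holds, no firm component is at a true parameter, and the construction above is available for every label. Suppose (c) holds for $i,l,j$, and take $j'\ne j$.

If $b_l\ne b_i$, then $b_l$ is off the line through $b_i$ and $\beta_{j'}^*$, since (a) fails. A hit with label $j'$ then leaves $l$ fixed and moves $i$ off the line through $b_l$ and $\beta_j^*$. This destroys (c), so we must have $b_i=b_l$.

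Now (c) holds for both $j$ and $j'$. Both coincidences persist while (a) remains false, which forces $b_i'=b_l'$. No projection acts, since (b) fails. Hence $M_i^{-1}x$ and $M_l^{-1}x$ are parallel for an open set of directions. It follows that $M_lM_i^{-1}$ is scalar, so $i$ and $l$ are twins.

**Step 3: A class moves as one component.** For a class at position $b$, let $M$ be the sum of its matrices and write $M_i=\lambda_iM$. A hit is *clean* if its winners form a single class. Its *joint outcome* is given by $\gamma_i=\lambda_i$ on that class. Before projection, this yields

$$M'=M+xx^\tau,\qquad b'=b+M'^{-1}xx^\tau(\beta_j^*-b).$$

Let $s\in\mathcal B'$ have no coincidence of type (b). We claim that *the joint outcome of a clean admissible hit, with suitable loose positions, lies in $\mathcal B'$ and has the same classes as $s$*.

Take an outcome in $\mathcal B$. Each winner ends either on its boundary sphere or with an absolute residual no larger than before. In both cases its position differs from those of all firm non-winners. So no other class gains a member, and by maximality of the number of classes the winners remain twins. The matrices $\lambda_iM+\gamma_ixx^\tau$ are then proportional. Since $d\ge2$, the matrices $M$ and $xx^\tau$ are linearly independent, so $\gamma_i=\lambda_i$. This proves the claim.

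We will apply it to finite sequences of clean hits whose intermediate positions need no projection and avoid (b). These are open conditions. Such a sequence can therefore be made admissible by a small perturbation, which also preserves any strict inequalities on its final result.

Suppose one class wins the hits $(Lx_l,j_l)$, $l\in[d]$, where $x_1,\dots,x_d$ is a basis. Let $\zeta$ solve $x_l^\tau\zeta=x_l^\tau\beta^*_{j_l}$ for all $l$. As in (4), the result before the last projection satisfies

$$M'=M+L^2\sum_lx_lx_l^\tau,\qquad M'(b'-\zeta)=M(b-\zeta).\tag{11}$$

As $L\to\infty$, we have $\lambda_{\min}(M')\to\infty$ and $\|b'-\zeta\|_{M'}\to0$.

**Step 4: Moving a class to a true parameter.** Let $s\in\mathcal B'$ have no coincidence of type (b). Suppose a class is at $b\ne\beta_j^*$, and no other class lies on the line through $b$ and $\beta_j^*$.

Choose a basis $x_1,\dots,x_{d-1}$ of $(b-\beta_j^*)^\perp$ such that all other classes have nonzero residuals under each $(x_l,j)$. Complete it to a basis of $\mathbb R^d$ by a slight tilt $x_d$ of $x_1$. The first $d-1$ hits $(Lx_l,j)$ do not move the class, and all $d$ hits are clean.

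By (11) and Step 3, for every small $\varepsilon>0$ we reach a state in $\mathcal B'$ in which the other firm components are unchanged and the class satisfies

$$M>\varepsilon^{-1}I,\qquad\|b-\beta_j^*\|_M^2<\varepsilon.\tag{12}$$

In particular $\|b-\beta_j^*\|<\varepsilon$, so there is still no coincidence of type (b).

**Step 5: The state $s^\circ$ has no twins.** Suppose a class has at least two members. Let $\ell$ be the line through $\beta_1^*$ and $\beta_2^*$. By Step 2, no class lies on $\ell$. Choose a unit vector $x_0\perp(\beta_1^*-\beta_2^*)$ such that every other class has nonzero residual under $(x_0,2)$.

Take $\zeta_0\in\ell$ with $\|\zeta_0\|>r_m$, and put $\zeta=\zeta_0+tx_0$. Let $x_d$ be the orthogonal projection of $x_0$ onto $(\zeta-\beta_2^*)^\perp$. It tends to $x_0$ as $t\to0$. For small $t>0$:

- $\|\zeta\|>r_m$;
- no other class lies on the line through $\beta_1^*$ and $\zeta$;
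- under $(x_d,2)$, the point $\beta_1^*$ has strictly smaller absolute residual than every other class.

Choose a basis $x_1,\dots,x_{d-1}$ of $(\zeta-\beta_1^*)^\perp$ such that every other class has nonzero residual under each $(x_l,1)$. The nonzero vector $x_d$ lies in the plane spanned by $\zeta-\beta_1^*$ and $\zeta-\beta_2^*$, and is orthogonal to the second vector. So it is not orthogonal to the first, and $x_1,\dots,x_d$ is a basis.

By Steps 2 and 4, bring the class to (12) with $j=1$. Then apply

$$(Lx_1,1),\ \dots,\ (Lx_{d-1},1),\ (Lx_d,2).$$

During the first $d-1$ hits, $M$ increases and, as in (5), $\|b-\beta_1^*\|_M$ does not. The class thus stays within $\varepsilon$ of $\beta_1^*$, whatever $L$ is. For small $\varepsilon$, all $d$ hits are clean and won by this class.

By (11), for large $L$ its final position before projection has norm greater than $r_m$. The projections then place its members on spheres of different radii. They are no longer twins, contrary to Step 3.

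**Step 6: The state $s^\circ$ has no loose component.** Suppose $u$ is loose. There are then at most $m-1$ firm components, at distinct positions $b_l$. Let $\mathcal P$ be the compact set of tuples $(p,(v_l)_l)$, where $p\in D_u$ and the $v_l$ are unit vectors with $b_l-p=\|b_l-p\|v_l$ for each firm $l$.

Fix such a tuple. The line $p+\mathbb Rv_l$ contains $b_l$, so by Step 2 it contains at most one true parameter. Hence some $\beta_j^*$ lies on none of these lines. Choose $x_0\perp(p-\beta_j^*)$ with $x_0^\tau v_l\ne0$ for all $l$. We seek a hit $(x,j)$ with

$$(x^\tau v_l)\;x^\tau(b_l+p-2\beta_j^*)>0\qquad\text{for every firm }l.\tag{13}$$

At $x=x_0$ the left side is $\|b_l-p\|(x_0^\tau v_l)^2$. This is positive unless $b_l=p$, which happens for at most one $l$. In that case, tilt $x_0$ slightly so that $x^\tau(p-\beta_j^*)$ has the sign of $x_0^\tau v_l$. Then (13) holds, and a further perturbation makes the hit admissible. By compactness, a finite set $H$ of admissible hits achieves (13) for all tuples in $\mathcal P$, with a uniform positive margin.

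Now let $s_k$ be within $\delta$ of $s^\circ$, apart from the loose positions. Put $p=\beta_{k,u}$, and choose unit vectors $v_l$ with $\beta_{k,l}-p=\|\beta_{k,l}-p\|v_l$. As $\delta\to0$, every limit point of such tuples lies in $\mathcal P$, so their distance to $\mathcal P$ tends uniformly to zero. For small $\delta$ and large $k$, we can thus choose a hit in $H$ such that (9) implies

$$e_{k,l}^2-e_{k,u}^2=\|\beta_{k,l}-p\|\,(\phi_k^\tau v_l)\big[\phi_k^\tau(\beta_{k,l}+p-2\beta_j^*)-2w_{k+1}\big]\ge0$$

for every firm $l$. The smallest $|e_{k,i}|$ is then attained by a loose component, which receives weight at least $\pi_{\min}/m$ by (3).

Let $K$ consist of the states with arbitrary positions and matrices $M_i+\gamma_ixx^\tau$, where $(x,j)\in H$ and $\gamma$ is a probability vector giving at least $\pi_{\min}/m$ to some loose component. This set is compact. Its states have greater total rank than $s^\circ$, so they are good. Lemma 4.4 now shows that $s^\circ$ is good, a contradiction.

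**Step 7: Conclusion.** All components of $s^\circ$ are firm, and there are no coincidences. The line through $b_i$ and $\beta_i^*$ therefore contains no $b_l$ and no $\beta_l^*$ with $l\ne i$. For small $\varepsilon$, we can apply Step 4 successively to $i=1,\dots,m$, moving component $i$ to $\beta_i^*$. This gives a bad state with

$$M_i>\varepsilon^{-1}I\ \text{ for all }i,\qquad\sum_i\|b_i-\beta_i^*\|_{M_i}^2<m\varepsilon.$$

For small $\varepsilon$ that state is good by Lemma 4.2 with $\lambda=1$. This contradiction completes the proof. □

**Lemma A.1.** *For each fixed permutation $\psi$, almost surely on the event that $\beta_{k,i}\to\beta^*_{\psi(i)}$ for all $i$, we have $\pi_{k,i}\to\pi^*_{\psi(i)}$ for all $i$.*

*Proof.* Take $\psi$ to be the identity, and let

$$U_k=\sum_i\big(\pi_{k,i}-\pi_i^*-\pi_i^*\log(\pi_{k,i}/\pi_i^*)\big).$$

Projection onto $[\pi_{\min},1]$ does not increase any summand. Taylor's formula gives

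$$U_{k+1}\le U_k+\frac{Z_k}{k}+O(k^{-2}),\qquad Z_k=\sum_i\Big(1-\frac{\pi_i^*}{\pi_{k,i}}\Big)(\alpha_{k,i}-\pi_{k,i}).$$

The $Z_k$ are bounded, so $\sum_k(Z_k-E[Z_k\mid\mathcal F_k])/k$ converges almost surely. Also $E[Z_k\mid\mathcal F_k,\phi_k]=G(\beta_k,\pi_k,\phi_k)$ for a bounded continuous function $G$.

Let $\varphi$ be the standard normal density, and put $f_\pi(y)=\sum_i\pi_i\varphi(y-\beta_i^{*\tau}x)$. Direct calculation gives

$$G(\beta^*,\pi,x)=2-\sum_i\pi_i-\int\frac{f_{\pi^*}^2}{f_\pi}\,dy=-\int\frac{(f_{\pi^*}-f_\pi)^2}{f_\pi}\,dy\le0.$$

The inequality is strict if $\pi\ne\pi^*$ and $\Delta(x)>0$, since distinct Gaussian translates are linearly independent.

The conditional laws of $\phi_k$ are uniformly tight, and they give mass at least $c$ to a fixed compact set on which $\Delta>0$. Hence, for each $\varepsilon>0$, we have $E[Z_k\mid\mathcal F_k]\le-c_\varepsilon<0$ whenever $U_k\ge\varepsilon$ and $\beta_k$ is close enough to $\beta^*$. Since $\sum1/k=\infty$, we get $U_k<\varepsilon$ infinitely often. Summing from the most recent such time gives $\limsup U_k\le\varepsilon$. □

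## A.2. Proof of Theorem 3.3

We treat each permutation separately and take $\psi$ to be the identity. Put $\chi_{t,i}=\mathbb I\{z_t=i\}$ and $S_{k,i}^\circ=\sum_{t<k}\chi_{t,i}\phi_t\phi_t^\tau$. All estimates below hold almost surely for every $\eta>0$.

**Step 1: Estimates for the data.** Eventually $|w_{t+1}|\le\log t$. Apply (8) on dyadic blocks and use the Borel–Cantelli lemma. For each fixed $\mu>0$, this gives

$$\sum_{t<k}\|\phi_t\|^2=O(k^{2/\nu+\eta}),\qquad
\sum_{t<k}t^{-\mu}\|\phi_t\|^2\,\mathbb I\{\Delta(\phi_t)\le8t^{-\mu}\|\phi_t\|\}=O(k^{\Gamma(\mu)+\eta}),\tag{14}$$

where $\Gamma(\mu)=\max\{1,\ 2/\nu-\mu(1+2/\nu)\}$. The regressors of norm below $c_0$ contribute $O(k)$.

Integration in polar coordinates gives

$$E\big[\|\phi_t\|\,\mathbb I\{\Delta(\phi_t)\le h\}\big]\le c_0+Ch\int_{c_0}^\infty r^{-1-\nu}\,dr\le C(1+h).$$

By Markov's inequality on dyadic blocks,

$$\sum_{t<k}(\log t)\|\phi_t\|\,\mathbb I\{\Delta(\phi_t)\le8\log t\}=O(k^{1+\eta}).\tag{15}$$

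As in the proof of Lemma 4.2, every late block $[2^q,2^{q+1})$ contains, for each label and each cone $\mathcal C_l$, an observation with $|w_{t+1}|\le2$ and $\|\phi_t\|^2\ge2^{q(2/\nu-\eta)}$. By Theorem 3.1 and (6), these observations eventually give weight at least $1/2$ to their own component. Hence

$$\|S_{k,i}^{-1}\|+\|(S_{k,i}^\circ)^{-1}\|=O(k^{-2/\nu+\eta}).\tag{16}$$

We also use the following consequence of Lai and Wei (1982, Lemma 2). For martingale differences $w_{t+1}$ with bounded conditional variances and adapted coefficients $f_t$, almost surely $\sum_{t<k}f_tw_{t+1}=O\big((1+\sum_{t<k}f_t^2)^{1/2+\eta}\big)$. With (14) and (16), it yields

$$\sum_{t<k}\chi_{t,i}\phi_tw_{t+1}=O(k^{1/\nu+\eta}),\qquad\|\beta^\circ_{k,i}-\beta_i^*\|=O(k^{-1/\nu+\eta}).\tag{17}$$

**Step 2: The cost of unknown labels.** Suppose that eventually $\max_i\|\beta_{t,i}-\beta_i^*\|\le t^{-\mu}$. Since $P(\mathcal E)=1$, this holds for $\mu=\mu_0/2$. Define

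$$h_t=\log t+t^{-\mu}\|\phi_t\|,\qquad R_k=1+\sum_{t<k}\sum_i|\alpha_{t,i}-\chi_{t,i}|\,\|\phi_t\|\,(|u_{t,i}|+h_t).$$

For large $t$ and $i\ne z_t$, there are two cases. If $\delta_{t,i}\ge4h_t$, then (6) gives $\alpha_{t,i}(|u_{t,i}|+h_t)\le Ce^{-(\log t)^2}$. Otherwise $\Delta(\phi_t)\le4h_t$ and $|u_{t,i}|\le5h_t$. For $i=z_t$, use $|u_{t,i}|\le h_t$ and $1-\alpha_{t,z_t}=\sum_{l\ne z_t}\alpha_{t,l}$. The contribution of time $t$ to $R_k$ is therefore at most

$$C\|\phi_t\|e^{-(\log t)^2}+C\|\phi_t\|h_t\,\mathbb I\{\Delta(\phi_t)\le4h_t\}.$$

The first term is summable by (14). Split the second according to which summand of $h_t$ is larger. Then (14) and (15) give $R_k=O(k^{\Gamma(\mu)+\eta})$.

**Step 3: Bootstrap.** The limits are interior to the balls, so the $\beta$-projections eventually stop acting. Summing (4),

$$S_{k,i}(\beta_{k,i}-\beta_i^*)=\sum_{t<k}\chi_{t,i}\phi_tw_{t+1}+O(R_k).\tag{18}$$

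Put $\mu^*=\min\{1/\nu,\,2/\nu-1\}$. By (16)–(18), the exponent $\mu$ can be replaced by any number below $\min\{\mu^*,\ \mu(1+2/\nu)\}$. Finitely many repetitions reach any $\mu<\mu^*$, which proves the first assertion.

For $\mu$ close to $\mu^*$ we have $\Gamma(\mu)=1$. Moreover, (18) gives

$$S_{k,i}(\beta_{k,i}-\beta^\circ_{k,i})=(S^\circ_{k,i}-S_{k,i})(\beta^\circ_{k,i}-\beta_i^*)+O(R_k).$$

By (17), for large $k$ we have $\|\beta^\circ_{k,i}-\beta_i^*\|\le k^{-\mu}\le t^{-\mu}$ for all $t<k$. The first term on the right is thus also $O(R_k)$. Since $R_k=O(k^{1+\eta})$, the second assertion follows from (16). □

## A.3. Proof of Theorem 3.5

Again take $\psi$ to be the identity, and put $\epsilon_k=\max_i\|\beta_{k,i}-\beta_i^*\|$. Then $|e_{k,i}-u_{k,i}|\le\epsilon_k\|\phi_k\|$. By Theorem 3.3 and (14),

$$\big(\sqrt{J_n}-\sqrt{J_n^*}\big)^2\le\frac1n\sum_{k\le n}\epsilon_k^2\|\phi_k\|^2=O\big(n^{-1+2/\nu-2\mu^*+\eta}\big).$$

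This tends to zero for small $\eta$, because $2/\nu-2\mu^*=\max\{0,\,2-2/\nu\}<1$. Since $J_n^*\le n^{-1}\sum_{k\le n}w_{k+1}^2=O(1)$, we obtain $J_n-J_n^*\to0$.

If $\mathcal I_k\ne\mathcal I_k^*$, then for some $i\ne l$,

$$\min\{|u_{k,i}-u_{k,l}|,\ |u_{k,i}+u_{k,l}|\}=\big||u_{k,i}|-|u_{k,l}|\big|\le2\epsilon_k\|\phi_k\|.$$

The right side tends to zero in probability, since the regressors are tight. On the left, $|u_{k,i}-u_{k,l}|\ge\Delta(\phi_k)$, while $u_{k,i}+u_{k,l}$ is Gaussian with variance $4$ given $(\phi_k,z_k)$. The probability of this inequality together with $\Delta(\phi_k)\ge\varepsilon$ therefore tends to zero. □
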